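# Two Active Set Methods for Bound Constrained Optimization Attain the 3ⁿ Worst Case up to a Polynomial Factor

Claude

*Autonomous unpublished manuscript*

**Abstract** A problem with $n$ variables and two-sided bounds has $3^n$ possible active sets. The danger of visiting all of them is a common argument against methods that change one bound at a time. We show that this estimate is correct up to a polynomial factor for the primal active set method with the most negative multiplier rule. For suitable strictly convex quadratic programs and starting points, the method visits the minimizers of $\Omega(3^n/n^{23})$ different faces. We also consider the active set modified Polak–Ribière–Polyak method, which may change many bounds at once. With a constant identification parameter and a trial step of at most one, it can generate $3^{n-1}$ different active set estimates on a strictly convex quadratic. Both results assume exact arithmetic and allow arbitrary conditioning and box dimensions.

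**Keywords** Bound constrained optimization · Active set method · Conjugate gradient method · Worst-case complexity

## 1 Introduction

Bound constrained problems arise both on their own and as subproblems of more general algorithms. At a feasible point, each variable is at its lower bound, at its upper bound, or strictly between them. Hence there are $3^n$ possible active sets.

Classical active set methods add or drop one bound at a time. For quadratic objectives, their standard form is the primal active set method [1, 2], which terminates because it never returns to the minimizer of a face. In [3], Cheng and Li, referring to [4], pointed to the possibility that a classical method visits all $3^n$ active sets. They proposed an active set modified Polak–Ribière–Polyak (APRP) method, which permits many changes per iteration. It combines the identification technique of Facchinei, Júdice, and Soares [5] with the direction of Zhang, Zhou, and Li [6]. This motivation raises two questions: whether the $3^n$ worst case really occurs, and whether APRP escapes it.

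Exponential examples are known for several related methods, beginning with that of Klee and Minty [7]. In [8], De Loera, Haddock, and Rademacher gave one for Wolfe's minimum norm method, in which the length of the run roughly doubles with every four added points. Recently, Disser and Mosis [9] transferred simplex lower bounds to Wolfe's method. In [10], they used a polynomial of degree $n$ to force an active set method through the $2^n$ vertices of a cube under every pivot rule. Bach et al. [11] obtained a similar result for convex quadratic maximization over a polytope. To our knowledge, no published lower bound for the primal active set method on a box has a base larger than two.

The closest result with base three is due to Mairal and Yu [12], who showed that a Lasso path can have $(3^n+1)/2$ pieces. Along such a path, an external parameter changes the objective. A primal active set method must instead decrease one fixed objective from each face minimizer to the next.

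In this paper, we prove two lower bounds for strictly convex quadratic programs with suitable starting points.

- The primal active set method with the most negative multiplier rule can visit $\Omega(3^n/n^{23})$ face minimizers (Theorem 3.1). The upper bound is $3^n$.
- APRP, with a constant identification parameter and a trial step $\beta\le1$, can generate $3^{n-1}$ different estimates. For $\beta=1$, its iterates also have $3^{n-1}$ different active sets (Theorem 4.1).

The first is the main result. Its example is a ternary counter with $N$ digits and only $O(\log N)$ further variables. We encode logic gates by squares with rapidly decreasing weights, as in Fearnley et al. [13]. The idea of making a pivot rule execute a circuit appears in [14]. The second example follows a solution path of the Mairal–Yu type. We claim no bound on the conditioning or the encoding length of either example.

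Section 2 states the primal method and shows how its choices can be controlled. Section 3 constructs and analyzes the counter. Section 4 treats APRP.

## 2 Motivation and Properties

We write $\|\cdot\|$ for the Euclidean norm and $P_S$ for the projection onto $S$. Consider

$$\min f(x)=\tfrac12x^THx+c^Tx,\qquad x\in\Omega:=\{x\in\mathbb R^n: l\le x\le u\},\tag{1}$$

where $H$ is positive definite and $l<u$. Let $g:=\nabla f$. Infinite bounds are allowed in intermediate constructions.

**Algorithm 2.1** (Primal active set method)

- Step 0. Given $x\in\Omega$, call the variables at a bound *fixed* and the others *free*.
- Step 1. Compute the minimizer $\hat x$ of $f$ over the free variables, ignoring their bounds.
- Step 2. If $\hat x\notin\Omega$, move $x$ toward $\hat x$ as far as feasibility permits, fix a blocking variable, and go to Step 1. Otherwise set $x:=\hat x$.
- Step 3. Call a fixed variable *wrong* if $x_i=l_i$ and $g_i<0$, or if $x_i=u_i$ and $g_i>0$. If none is wrong, stop. Otherwise free a wrong variable with the largest $|g_i|$ and go to Step 1.

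The points at Step 3 are called *face minimizers*. A *cycle* is the polygonal path from one face minimizer to the next. The following standard facts hold whichever wrong variable is freed.

**Lemma 2.1** *Suppose that a cycle begins by freeing $x_i$. Throughout the cycle, $g_k=0$ for every free $k\ne i$. While $x_i$ is free, it moves monotonically away from its bound, and $g_i$ moves monotonically toward zero. The objective is nonincreasing along the cycle and strictly smaller at its end.*

*Proof* Let $F$ be the free set. A step $\alpha(\hat x-x)$ with $0\le\alpha\le1$ does not increase $f$ and multiplies $g_F$ by $1-\alpha$. Thus only the $i$th component of $g_F$ can be nonzero, and $\hat x_i-x_i=-(H_{FF}^{-1})_{ii}\,g_i$. The cycle ends only after $g_i$ has vanished or $x_i$ has reached its other bound. Hence some step is nonzero, and that step decreases $f$. □

In particular, the face minimizers of a run have different active sets, so there are at most $3^n$ of them.

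We call a run *regular* if all free variables are strictly between their bounds after every execution of Step 2.

**Lemma 2.2** *Fix $H$ and $\Omega$. If $c$ avoids a finite union of hyperplanes, then every run starting at a face minimizer is regular, whichever wrong variables are freed.*

*Proof* By Lemma 2.1, an irregular run has a point at which the variables of a set $I$ are at bounds and $g_Z=0$, where $|I|+|Z|>n$. The system $g_Z=0$ has more equations than there are variables outside $I$. Its solvability therefore confines $c_Z$ to a proper affine subspace. There are finitely many such systems. □

It is convenient to construct the example for a more flexible rule. Let some variables carry an affine function of $x$, called a *guard*. A variable is *eligible* if it has no guard or its guard is positive. The *guarded rule* frees the eligible wrong variable of least index, and stops if there is none. The next theorem shows that Algorithm 2.1 can imitate this rule.

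**Theorem 2.1** *Suppose that the guarded rule has a regular run on (1) that starts at a face minimizer and visits $T$ face minimizers. Let the guarded variables have $P$ finite bounds in total. Then there are a problem (1) with $n+2P$ variables and finite bounds, and a starting point, for which Algorithm 2.1 visits at least $T$ face minimizers.*

*Proof* By lowering the guards slightly, we may assume that none vanishes at a face minimizer of the run. Give the bounds of $x_i$ the weight $\Gamma^{-i}$ when $x_i$ is eligible, and $\Gamma^{-n-1}$ otherwise. For large $\Gamma$, the freed variable is always the unique wrong variable that maximizes the product of its weight and $|g_i|$.

We remove the nonconstant weights one bound at a time. Each removal adds two variables and does not shorten the run. It also preserves regularity, uniqueness of the choices, and nonvanishing of the guards.

After a translation and a reflection, the bound to be treated is $x_i\ge0$. Scale its guard $\chi$ so that $|\chi|\ge3$ at the face minimizers of the run. Add variables $v\ge0$ and $s\in[-1,1]$, and use the strictly convex objective

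$$\tilde f:=f+\tfrac12\theta^{-6}(x_i-v-\theta^4s)^2+\tfrac12\theta\,(s-\chi(x))^2,$$

where $\theta>0$ is small. The bound $x_i\ge0$ permanently receives its ineligible weight, and $v\ge0$ receives the eligible weight. Both bounds of $s$ receive the weight $\theta^{-2}$. With $\mu:=\theta^{-6}(x_i-v-\theta^4s)$, we have on bounded sets

$$\partial_{x_i}\tilde f=g_i+\mu+O(\theta),\qquad \partial_v\tilde f=-\mu,\qquad \partial_s\tilde f=\theta(s-\chi)-\theta^4\mu.\tag{2}$$

The other derivatives change by $O(\theta)$.

Call $x_i$ and $v$ *twins*. The *representative* is $v$ if $s=1$, and $x_i$ if $s=-1$. We lift an old set of fixed bounds by fixing $s$ at $\pm1$ and replacing the bound $x_i\ge0$, if present, by that of the representative.

As $\theta\to0$, the $x$-part of a lifted Step 1 minimizer tends to the old one. If $v$ is free, this holds because $\mu=0$. If $v$ is fixed, it is the usual convergence of a quadratic penalty, and $\mu=-g_i+O(\theta)$. Hence $\mu$ is bounded on the convex hull of these minimizers, and there

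$$x_i-v=\theta^4s+O(\theta^6).\tag{3}$$

Now consider the lift of a face minimizer $x^*$ of the old run.

*Case 1: $s=\operatorname{sign}\chi(x^*)$.* By (2), $s$ is not wrong, and the derivative of a fixed representative tends to $g_i(x^*)$. So the old choice is repeated. By (3), the representative is the twin that reaches zero first. Since the old cycle is regular, for small $\theta$ the new cycle has the corresponding blocking variables. It ends at the lift of the next face minimizer.

*Case 2: $s\ne\operatorname{sign}\chi(x^*)$.* Now $s$ is wrong, with weighted derivative at least $\theta^{-1}$, so it is freed. During this cycle, $\tilde f\le f(x^*)+o(1)$. Thus $x_i-v=o(1)$, and strict convexity on the old face gives $x=x^*+o(1)$.

If some twin is free, then $\mu=O(1)$ by (2). If both are fixed at zero, then $|\mu|\le\theta^{-2}$. In either situation $\partial_s\tilde f\ne0$, so $s$ travels to its opposite bound.

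If $x_i^*>0$, nothing else blocks, and we arrive at Case 1. If $x_i^*=0$, then by (3) the free twin blocks on the way, at $s=O(\theta^2)$. At the end of the cycle, the former representative has derivative $-\theta^{-2}+O(1)$. The other twin and $s$ are not wrong, and all remaining weighted derivatives are bounded. Hence the former representative is freed. By (3), the lift of $x^*$ with the new value of $s$ is feasible. It is reached in one step, and we again arrive at Case 1.

These steps have the three properties to be preserved. After $P$ removals, each variable has one constant weight $\omega_i$. The substitution $x_i=\omega_i\tilde x_i$ does not affect Steps 1 and 2, and turns the weighted rule into Step 3. Finally, we replace the infinite bounds by finite ones beyond all points $x$ and $\hat x$ of the run. □

## 3 Worst-Case Analysis

Fix $N\ge2$, and put

$$m:=\lceil\log_2N\rceil,\qquad Q:=1000N,\qquad E_k:=Q^{2(k-1)},\qquad r_p:=Q^{2^{p+1}}.$$

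The counter has *digits* $\xi_1,\dots,\xi_N\in[-8,1]$. We read a pattern $\sigma\in\{-8,1,0\}^N$ as a ternary number, where $-8,1,0$ stand for $2,1,0$ and $\sigma_1$ is least significant. For $\sigma\ne0$, let $j$ be the least index with $\sigma_j\ne0$. Subtracting one sets the digits $k<j$ to $-8$, and changes digit $j$ from $-8$ to $1$ or from $1$ to $0$.

The construction has a mechanical interpretation. Digit $k$ has energy $\frac12E_k\xi_k^2$. A common force $\phi$ moves a free digit to $-\phi/E_k$, unless a bound stops it. A force of the right size therefore fixes the digits below $j$ and hardly moves those above $j$. We produce this force by a unit weight that rests, through a gear train, on one of several inclined walls. The weight sinks while it resets the lower digits, and is lifted again when digit $j$ is freed. A train with $m$ stages supplies all $N$ ratios $E_j$.

### 3.1 The Construction

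The *register* consists of variables $b_0,\dots,b_{m-1}$, $b'_0,\dots,b'_{m+3}$ and $b^*$ in $[0,1]$. Define

$$J:=\sum_p2^pb_p,\qquad \Delta:=\sum_k\xi_k+8N-\sum_p2^pb'_p.$$

The register *encodes* $\sigma$ if it is binary, $J=j-1$, $\Delta=\sum_k(\xi_k-\sigma_k)$, and $b^*=1$ exactly when $\sigma_j=-8$. In that case $\prod_pr_p^{b_p}=E_j$.

The seven *walls* are the affine functions $w_0:=0$ and

$$\begin{aligned}
w_1&:=\Delta/Q-\tfrac1{20}, & w_2&:=2(\Delta+8J)-1, & w_3&:=-2(\Delta+8J)+20,\\
w_4&:=-\Delta/Q-\tfrac1{20}, & w_5&:=-\tfrac12(\Delta-J)-\tfrac1{10}, & w_6&:=\Delta/Q+\tfrac1{10}.
\end{aligned}$$

Let $\gamma_A$ be the coefficient of $\Delta$ in $w_A$.

Introduce variables $y_0,\dots,y_m\in\mathbb R$, and $z_A\in[0,1]$, $e_A\ge0$ for $A=0,\dots,6$. There are $2m+7$ *contacts* $\nu$, each with a slack variable $t_\nu\ge0$ and a residual $R_\nu$:

$$\begin{aligned}
R_0&:=-y_m-Kz_0-e_0+t_0,\\
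R_A&:=w_A-y_0-Kz_A-e_A+t_A, && 1\le A\le6,\\
R_{p,0}&:=y_p-y_{p+1}-Kb_p+t_{p,0}, && 0\le p<m,\\
R_{p,1}&:=r_py_p-y_{p+1}-K(1-b_p)+t_{p,1}, && 0\le p<m.
\end{aligned}\tag{4}$$

Here $K$ is a large constant. When $b$ and $z$ are binary, a contact is *withdrawn* if its term in $K$ equals $-K$, and *in place* otherwise. For a large constant $M$, the main part of the objective is

$$f_0:=\frac12\sum_kE_k\xi_k^2+y_m+\frac M2\sum_\nu R_\nu^2.\tag{5}$$

**States.** To each $\sigma\ne0$ we attach a sequence of *states*, listed in Table 1. It starts with the first row. It continues with the rows $A=1,2,3$ if $\sigma_j=-8$, and with the rows $A=4,5,6$ if $\sigma_j=1$. Its last state is followed by the first state of the next smaller pattern, if that pattern is nonzero. Throughout, a digit $k>j$ is fixed at $\sigma_k$ if $\sigma_k\ne0$, and is free otherwise. A state is *ready* if the table gives a next wall $B$.

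**Table 1** The states of one subtraction. A number in a digit column is the bound at which the digit is fixed.

| Wall $A$ | Digits $k<j$ | Digit $j$ | $w_A$ | Next wall $B$ | $w_B$ |
|---|---|---|---|---|---|
| 0 | free | $\sigma_j$ | 0 | 1 or 4 | −0.05 |
| 1 | −8 | −8 | −0.05 | 2 | −1 |
| 2 | −8 | −8 | −1 | none | |
| 2 | −8 | free | 11 | 3 | 8 |
| 3 | −8 | 1 | 2 | 0 | 0 |
| 4 | 1 | 1 | −0.05 | 5 | −0.1 |
| 5 | 1 | 1 | −0.1 | none | |
| 5 | 1 | free | 0.15 | 6 | 0.1 |
| 6 | first $i$ at −8, the rest at 1, for $i=0,\dots,j-2$ | free | 0.1 | none | |
| 6 | −8 | free | 0.1 | 0 | 0 |

The *nominal value* $\xi_k^*$ of a fixed digit is its bound. For a free digit it is $-\gamma_AE_j/E_k$, which lies in $]-8,1[$.

The table lists the walls at $\xi^*$, with the register encoding $\sigma$, to within $0.01$. To check this, use $|\Delta|\le9N$ and note that the free digits above $j$ contribute at most $4Q^{-2}$ to $|\Delta|$. In particular,

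$$w_A-w_B\ge0.03\quad\text{in every ready state.}\tag{6}$$

Put $\chi_2:=w_2$, $\chi_5:=w_5$ and $\chi_6:=-w_2$. In a state with wall $A\in\{2,5,6\}$, the nominal value of $\chi_A$ is positive if the state is ready, and negative otherwise. For $A=6$, this holds because $w_2$ is within $0.01$ of $18(j-1-i)-3$ when $i$ lower digits are at $-8$.

We next define load vectors $\lambda^A$, indexed by the contacts. Let $\lambda^0_0:=1$. For $A\ne0$, let $\lambda^A_A:=E_j$ and $\lambda^A_{p,b_p}:=\prod_{q>p}r_q^{b_q}$, where $b$ is taken from the encoding of $\sigma$. All other components are zero.

The *face* $\mathcal F$ of a state is the part of the box where its fixed digits have their values, $z_A=e_A=0$, and, if $A\ne0$, the register encodes $\sigma$. We say that these variables are *held*. On $\mathcal F$, the equations (4) telescope to

$$y_m=E_jw_A+\sum_\nu\lambda^A_\nu(t_\nu-R_\nu).\tag{7}$$

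Put $R^*:=\lambda^A/M$. Completing the squares in (5) gives $f_0=f^*+V$ on $\mathcal F$, where $f^*$ is a constant independent of $K$ and

$$V:=\frac12\sum_{k\text{ free}}E_k(\xi_k-\xi_k^*)^2+\frac M2\|R-R^*\|^2+\sum_\nu\lambda^A_\nu t_\nu\ge0.\tag{8}$$

**Gates.** The register, the variables $z_A$ and some auxiliary variables form an ordered list of *gates* $s_1,s_2,\dots$. Gate $s_c$ ranges over a bounded interval $I_c$. It has a *target* $\ell_c$, which is an affine function of $\xi$, $R$ and the earlier gates. Its nominal value in a state is its held value, if it is held. Otherwise it is $P_{I_c}(\ell_c)$, evaluated at $\xi^*$, $R^*$ and the earlier nominal values.

A linear inequality in square brackets denotes a *threshold gate*, with $I_c=[0,1]$. Its target is chosen to be at least $2$ in the states whose nominal values satisfy the inequality, and at most $-1$ in the others. Such an affine target exists because there are finitely many states. The gates are the following, in order.

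(a) For $p=m+3,\dots,0$, let
$$b'_p=\Big[\sum_k\xi_k+8N-\sum_{q>p}2^qb'_q\ge2^p\Big].$$

(b) With $X:=\sum_k\xi_k/E_k$, let $b^*=[X<0]$ and $X_m:=X+2P_{[0,9]}(-X)$. For $p=m-1,\dots,0$, let $b_p=[r_pX_{p+1}<10]$ and, if $p\ge1$,
$$X_p:=X_{p+1}+P_{[0,9]}\big((r_p-1)X_{p+1}-9r_p(1-b_p)\big).$$
Each projection stands for one gate with interval $[0,9]$ and the indicated target. Thus every $X_p$ is affine in the variables.

(c) Let $o_A=[MR_A>\frac12]$ for $0\le A\le6$, and $o'_A=[\chi_A>0]$ for $A=2,5,6$.

(d) Let
$$\begin{gathered}
z_1=[o_0+b^*<2],\qquad z_2=[o_1<1],\qquad z_3=[o_2+o_2'<2],\\
z_4=[o_0-b^*<1],\qquad z_5=[o_4<1],\qquad z_6=[o_5+o_5'<2],\\
z_0=[2o_3+o_6+o_6'<2].
\end{gathered}$$

In a state with $A=0$ we have $\xi^*=\sigma$, so (a) computes the binary expansion of $\sum_k\sigma_k+8N$. Moreover, $X$ has the sign of $\sigma_j$, and $\frac12\le Q^{2(j-1)}|X|\le9$. Downward induction on $p$ gives

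$$\tfrac12\le Q^{2((j-1)\bmod 2^{p+1})}X_{p+1}\le9.$$

Indeed, this inequality shows that $b_p$ is the $p$th binary digit of $j-1$, and then $X_p=r_p^{b_p}X_{p+1}$.

Hence the nominal register encodes $\sigma$ in every state. By (c) and (d), the nominal values of $z$ leave in place exactly wall $A$ and, if the state is ready, wall $B$.

**Objective and rule.** Let $x$ collect all the variables, and define

$$f_\kappa:=f_0+\kappa\sum_Ae_A+\frac12\sum_c\kappa^c(s_c-\ell_c)^2,\qquad f:=f_\kappa+\frac\varepsilon2\|x-\bar x\|^2.\tag{9}$$

The quadratic $f_\kappa$ is convex, and $f$ is strictly convex.

We choose first $M$ and then $K$ sufficiently large. We then choose first $\kappa>0$ and then $\varepsilon>0$ sufficiently small. The symbol $o(1)$ refers to these last two choices. All estimates are uniform for $\bar x$ in the unit cube. By Lemma 2.2, we can finally choose $\bar x$ in that cube so that the runs are regular.

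We number the gates and the variables $t,y$ first, then the $e_A$, and last $\xi_1,\dots,\xi_N$. The guards are:

- $MR_0-\frac12$ for each register variable;
- $\frac12-MR_A$ for $z_A$;
- $\chi_A$ for $e_A$, when $A=2,5,6$.

### 3.2 The Run

A face minimizer is *near* a state if it lies in the face $\mathcal F$ of that state and satisfies $f\le f^*+o(1)$. Since $f\ge f_0$, this implies $V=o(1)$. The first lemma shows that the auxiliary variables settle without disturbing the digits.

**Lemma 3.1** *From a face minimizer near a state, the guarded rule reaches, after finitely many cycles (possibly none), a face minimizer near the same state with the following properties.*

(i) *The register and $z$ are fixed at their nominal values. All components of $e$ are fixed at zero, and so is each $t_\nu$ with $\lambda^A_\nu>0$.*

(ii) *If the state is ready, the rule frees $e_A$ next. Otherwise it frees $\xi_j$ when $A\in\{2,5\}$, and $\xi_{i+1}$ when $A=6$.*

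*Proof* We first find a minimizer $x^*$ of $f_\kappa$ on $\mathcal F$. On this face,

$$f_\kappa=f^*+V+\kappa\sum_{A'}e_{A'}+\frac12\sum_c\kappa^c(s_c-\ell_c)^2.\tag{10}$$

Relax the problem by treating $R$ in (10) as an independent, unconstrained variable. At a minimizer of the relaxation, $e=0$, and $t_\nu=0$ whenever $\lambda^A_\nu>0$. The value is $f^*+O(\kappa)$, so $(\xi,R)=(\xi^*,R^*)+o(1)$.

For a gate that is not held, the derivative of the relaxed objective is $\kappa^c(s_c-\ell_c+O(\kappa))$. Therefore

$$s_c=P_{I_c}(\ell_c+O(\kappa)).\tag{11}$$

By induction on $c$, the gates tend to their nominal values. The threshold gates that are not held equal their nominal values exactly and have nonzero derivatives.

These residuals can be realized in $\mathcal F$. Set $t_\nu=0$ for wall $A$ and for the gear contacts in place. The corresponding $m+1$ equations of (4) determine $y$, with

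$$y_0=w_A+O(1/M)+o(1),\qquad y_m=E_jw_A+O(1/M)+o(1).$$

The remaining equations determine the other slacks. The slack of wall $B$, if there is one, is positive by (6) for large $M$. The slacks of the withdrawn contacts are positive for large $K$. This gives $x^*$.

The derivative of the relaxed objective with respect to $R$ vanishes. By the chain rule, $f_\kappa$ has at $x^*$ the derivative $\lambda^A_\nu$ in $t_\nu$ and the derivative $\kappa$ in each $e_{A'}$ with $A'\ne A$. In the threshold gates that are not held, it has the nonzero derivatives just found.

Now follow the run until the rule selects $e_A$ or a digit, or stops. This takes finitely many cycles. While the run stays in $\mathcal F$, the decrease of $f$ keeps $V=o(1)$. Thus no free digit reaches a bound, and $R=R^*+o(1)$. The guards then make the held gates ineligible and all other gates eligible. So the run does stay in $\mathcal F$.

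At the point $x$ so reached, no slack and no eligible gate is wrong. Hence $x$ minimizes $f$ on the part of $\mathcal F$ where the currently fixed components of $e$ vanish. That set contains $x^*$. From $f(x)\le f(x^*)$ and the optimality of $x^*$ for the convex quadratic $f_\kappa$, we obtain $\|x-\bar x\|\le\|x^*-\bar x\|$ and

$$\frac{\|\nabla f_\kappa(x)-\nabla f_\kappa(x^*)\|^2}{2\|\nabla^2f_\kappa\|}\le f_\kappa(x)-f_\kappa(x^*)\le\frac\varepsilon2\|x^*-\bar x\|^2.$$

For small $\varepsilon$, every nonzero component of $\nabla f_\kappa(x^*)$ therefore keeps its sign in $\nabla f(x)$. Free variables have zero derivative, and eligible gates are not wrong. This proves (i), and shows that no $e_{A'}$ with $A'\ne A$ is wrong.

Finally, we have at $x$

$$\partial_{e_A}f=-\lambda^A_A+o(1),\qquad \partial_{\xi_k}f=E_k\xi_k+\gamma_AE_j+o(1).$$

Thus $e_A$ is wrong, and it is eligible exactly when the state is ready. In the remaining states, substitute $\gamma_2=2$, $\gamma_5=-\frac12$ and $\gamma_6=1/Q$. For $A=2,5$, digit $j$ is wrong and the lower digits are not. For $A=6$, a lower digit is wrong exactly when it is at $1$. This proves (ii). □

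The second lemma shows that the next cycle advances the counter by one row of the table.

**Lemma 3.2** *If the state in Lemma 3.1 has a successor, then the cycle started in part (ii) ends near that successor.*

*Proof* If the state is not ready, put $B:=A$. During the cycle, the register and $z$ remain fixed, and $e_B=0$. The only walls in place are $A$ and $B$.

We first show that the slacks of the withdrawn contacts remain free. Let $C$ denote constants that depend only on $N$ and $M$. Since $f\le f^*+o(1)$, we have $y_m+\frac M2\|R\|^2\le C$. Identity (7) for wall $B$ gives $y_m\ge-C-C\|R\|$. Hence $|y_m|+\|R\|\le C$.

The gear contacts in place satisfy

$$y_{p+1}=r_p^{b_p}y_p+t_{p,b_p}-R_{p,b_p}.$$

Working down from $y_m$, these equations bound every $y_p$ from above. If $B\ne0$, then $y_0\ge w_B-R_B$, and they also give lower bounds. If $B=0$, then $A\ne0$ and the slacks in these equations are fixed at zero, so again $|y_p|\le C$.

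Each withdrawn contact therefore has $t_\nu\ge K-C>0$. Since $t_A=0$, the equations (4) also bound $e_A$ and all slacks independently of $\kappa$ and $\varepsilon$. Consequently, $f-f_0$ and its gradient are $o(1)$ along the cycle.

Put $\lambda:=MR$. By Lemma 2.1, the derivatives in the withdrawn slacks vanish, so $\lambda_\nu=o(1)$ for these contacts. The derivatives in $y$ also vanish. Writing $\hat\lambda_p:=\lambda_{p,b_p}$, we obtain, up to $o(1)$,

$$\lambda_0+\hat\lambda_{m-1}=1,\qquad \hat\lambda_{p-1}=r_p^{b_p}\hat\lambda_p\quad(1\le p<m),\qquad \sum_{A'=1}^6\lambda_{A'}=r_0^{b_0}\hat\lambda_0.$$

Solving these equations gives, for some scalar $\alpha$,

$$\begin{aligned}
\lambda&=\alpha\lambda^A+(1-\alpha)\lambda^B+o(1),\\
\partial_{\xi_k}f&=E_k\xi_k+\big(\alpha\gamma_A+(1-\alpha)\gamma_B\big)E_j+o(1).
\end{aligned}\tag{12}$$

Suppose that the state is not ready. Then $B=A$, and (12) keeps the previously free digits near their nominal values. The freed digit moves to $-2+o(1)$ if $A=2$, and to $\frac12+o(1)$ if $A=5$. If $A=6$, its derivative is positive on all of $[-8,1]$, so it becomes fixed at $-8$.

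Suppose that the state is ready. Then $\partial_{e_A}f=-\alpha\lambda^A_A+o(1)$. The variable $e_A$ has no upper bound, so by Lemma 2.1 this derivative moves monotonically to zero. Up to $o(1)$, the scalar $\alpha$ therefore stays in $[0,1]$ and ends at $0$. By (12), each free digit moves from $-\gamma_AE_j/E_k$ toward $-\gamma_BE_j/E_k$, and becomes fixed if it meets a bound. Only three changes of wall fix a digit:

- The change $0\to1$ fixes all digits $k<j$ at $-8$, because their destinations are at most $-Q$.
- The change $0\to4$ fixes all digits $k<j$ at $1$, because their destinations are at least $Q$.
- The change $2\to3$ moves digit $j$ from $-2$ toward $2$, and fixes it at $1$.

For every other free digit and change of wall, both endpoints lie in $]-8,1[$.

In all cases, the digits end as prescribed by the successor state, and $\lambda=\lambda^B+o(1)$. Each slack with $\lambda^B_\nu>0$ has a positive derivative at the final face minimizer, so it is fixed at zero. The final point thus lies in the face of the successor, and its function (8) is $o(1)$. Since $f-f_0=o(1)$, the point is near that state. □

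We can now prove the main result.

**Theorem 3.1** *Let $N\ge2$ and $n=N+14\lceil\log_2N\rceil+91$. There are a strictly convex problem (1) with $n$ variables and finite bounds, and a starting point, for which Algorithm 2.1 visits at least $3^N$ face minimizers. Consequently, there is a constant $c_1>0$ such that, for every $n$, the largest possible number $T(n)$ of face minimizers in a run satisfies*

$$c_1\frac{3^n}{n^{23}}\le T(n)\le3^n.$$

*Proof* Take the first state of $\sigma=(-8,\dots,-8)$, and start at the minimizer of $f$ on its face. Comparison with the point $x^*$ in the proof of Lemma 3.1 shows that this face minimizer is near the state. By Lemmas 3.1 and 3.2, the guarded rule passes near every state of each of the $3^N-1$ nonzero patterns. Each pattern has several states, so the run contains at least $3^N$ face minimizers.

Besides the digits, there are $3m+22$ gates, $2m+7$ slacks, $m+1$ variables $y_p$ and seven variables $e_A$. The total is $N+6m+37$. The guarded variables have $2(2m+5)+14+3=4m+27$ finite bounds. Theorem 2.1 gives a problem with $N+14m+91$ variables.

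For an arbitrary large $n$, take $N:=n-14\lceil\log_2n\rceil-91$. Add any missing variables as separable terms, started at interior minimizers. Since $14\log_23<23$, we have $3^N\ge3^{n-105}n^{-23}$. The finitely many remaining dimensions are covered by decreasing $c_1$. The upper bound follows from Lemma 2.1. □

## 4 An Example for the APRP Method

We recall APRP [3], with all identification functions equal to a constant $a>0$, as in the experiments of that paper. At $x^k$, the *estimate* consists of

$$L^k:=\{i:x_i^k\le l_i+ag_i^k\},\qquad U^k:=\{i:x_i^k\ge u_i+ag_i^k\},$$

and the set $F^k$ of the remaining indices. Let $I$ be the set of those $i\in F^k$ with $l_i<x_i^k<u_i$.

The direction $d^k$ has components $l_i-x_i^k$ on $L^k$, $u_i-x_i^k$ on $U^k$, and $-g_i^k$ on $F^k\setminus I$. If $k=0$ or $\|g_I^{k-1}\|\le\epsilon$, then $d_I^k=-g_I^k$. Otherwise,

$$d_I^k=-g_I^k+\frac{(g_I^k)^T(g_I^k-g_I^{k-1})}{\|g_I^{k-1}\|^2}\,d_I^{k-1}-\frac{(g_I^k)^Td_I^{k-1}}{\|g_I^{k-1}\|^2}\,(g_I^k-g_I^{k-1}).\tag{13}$$

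The next iterate is $x^{k+1}=P_\Omega(x^k+\alpha d^k)$, where $\alpha$ is the largest number in $\{\beta,\beta\rho,\beta\rho^2,\dots\}$ for which

$$f(x^{k+1})\le f(x^k)-\delta\alpha^2\|d^k\|^2.\tag{14}$$

The method stops when $\|P_\Omega(x^k-g^k)-x^k\|\le\epsilon_1$.

**Remark 4.1** In [3], the projection is printed in the test (14) but not in the update. We include it in both, since the iterates are meant to be feasible.

The following lemma is a box version of the path of Mairal and Yu [12]. We include a short proof.

**Lemma 4.1** *For each $N\ge1$, there is a strictly convex quadratic $q(v,\tau)$ on $\mathbb R^N\times\mathbb R$ with the following property. For each of the $3^N$ active sets $\sigma$ of $[-1,1]^N$, there is $\tau_\sigma\in\,]-3,3[$ such that the minimizer $v^\sigma$ of $q(\cdot,\tau_\sigma)$ on $[-1,1]^N$ has active set $\sigma$ and satisfies strict complementarity.*

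*Proof* Put $\ell_1:=\tau$ and $\ell_{i+1}:=3\ell_i-6v_i$, and let

$$q:=\frac12\tau^2+\frac12\sum_{i=1}^N\kappa^i(v_i-\ell_i)^2.$$

The map $Z(\tau):=3\tau-6P_{[-1,1]}(\tau)$ sends each of the intervals $]-3,-1[$, $]-1,1[$ and $]1,3[$ onto $]-3,3[$. We can therefore choose $\tau_\sigma$ so that $Z^{i-1}(\tau_\sigma)$ lies in the first, second or third interval according as $\sigma$ puts $v_i$ at its lower bound, between its bounds, or at its upper bound.

As in (11), the minimizer satisfies $v_i=P_{[-1,1]}(\ell_i+O(\kappa))$. By induction, $\ell_i\to Z^{i-1}(\tau_\sigma)$ as $\kappa\to0$. Since $\partial_{v_i}q=\kappa^i(v_i-\ell_i+O(\kappa))$, every sufficiently small $\kappa$ has the required property. □

The next theorem shows that one additional variable makes APRP follow this path.

**Theorem 4.1** *Let $n\ge2$, $a,\epsilon,\epsilon_1>0$, $\rho,\delta\in\,]0,1[$ and $\beta\in\,]0,1]$. There are a strictly convex problem (1) with finite bounds, and a starting point, for which APRP generates at least $3^{n-1}$ different estimates before stopping. If $\beta=1$, its iterates also have at least $3^{n-1}$ different active sets.*

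*Proof* Take $q$ from Lemma 4.1 with $N=n-1$, and put $c_0:=\min\{1,1/a\}$. Scale $q$ so that its Hessian has norm at most $\theta:=c_0/5$. For a large number $C$, consider

$$f(v,y):=q(v,y/C^2)-Cy,\qquad v\in[-1,1]^N,\quad |y|\le5C^2,$$

started at $(0,-4C^2)$. Write $\tau^k:=y^k/C^2$. We study the iterations while $|\tau^k|\le4$. All asymptotic statements refer to $C\to\infty$.

Since $g_y=-C+O(C^{-2})$, the index of $y$ belongs to $I$, the stopping test fails, and (13) applies for $k\ge1$. Let $G$ bound $\|g_v\|$ on the box. We claim that

$$\|d_v^k\|\le2\sqrt N+5G+1,\qquad |d_y^k-C|\le1.\tag{15}$$

This holds for $k=0$. If it holds for $k-1$, the two quotients in (13) are $O(C^{-2})$ and $-1+O(C^{-1})$, respectively. Hence $d_y^k=C+O(C^{-1})$. Define $\zeta^k\in\mathbb R^N$ by $\zeta_i^k:=d_i^k+g_i^k$ for $i\in F^k$, and $\zeta_i^k:=0$ otherwise. Then

$$\|\zeta^k\|\le2\|g_v^k-g_v^{k-1}\|+O(C^{-2}),\tag{16}$$

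which proves (15).

By (15), the trial step $\beta$ decreases $f$ by $\beta C^2+O(C)$. The test (14) requires a decrease of $\delta\beta^2C^2+O(C)$, so this step is accepted. Thus

$$\tau^{k+1}-\tau^k=\beta/C+O(C^{-2}),\tag{17}$$

and $\tau^k$ crosses $[-4,4]$ in $O(C)$ iterations.

Put $s^k:=v^{k+1}-v^k$ and $s^{-1}:=0$. By (16) and (17), we have $\|\zeta^k\|\le2\theta\|s^{k-1}\|+O(C^{-1})$.

For $i\in L^k\cup U^k$, the definition of the estimate gives $g_i^ks_i^k\le-(s_i^k)^2/a$. For $i\in F^k$, the projection and $\beta\le1$ give $(s_i^k)^2\le d_i^ks_i^k$, that is, $g_i^ks_i^k\le-(s_i^k)^2+\zeta_i^ks_i^k$. Therefore

$$q(v^{k+1},\tau^{k+1})-q(v^k,\tau^k)\le-\Big(c_0-\frac\theta2\Big)\|s^k\|^2+2\theta\|s^{k-1}\|\,\|s^k\|+O(C^{-1}).$$

We sum over the $O(C)$ iterations. Since $c_0-\frac52\theta>0$ and $q$ is bounded on the box, we obtain $\sum_k\|s^k\|^2=O(1)$.

Fix an active set $\sigma$. By (17), at least $\sqrt C$ consecutive iterations satisfy $|\tau^k-\tau_\sigma|\le C^{-1/2}$. Among them we can choose $k=k(C)$ with $\|s^{k-1}\|+\|s^k\|\to0$. Then $\zeta^k\to0$.

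Consider $P_{[-1,1]^N}(v^k-\beta g_v^k)-v^k$. Its components have modulus at most $|s_i^k|+\beta|\zeta_i^k|$ on $F^k$, and at most $|s_i^k|/\beta$ elsewhere. So this vector tends to zero. Every limit point of $v^k$ is therefore stationary for $q(\cdot,\tau_\sigma)$, and hence $v^k\to v^\sigma$.

By strict complementarity, the limit of $v_i^k-ag_i^k$ is below $-1$, in $]-1,1[$, or above $1$, as prescribed by $\sigma$. For large $C$, the estimate of the first $N$ variables at iteration $k$ is thus $\sigma$.

If $\beta=1$, the next step puts the variables of $L^k\cup U^k$ exactly on their bounds. The others remain interior because $s^k\to0$. Hence $v^{k+1}$ has active set $\sigma$. Since there are finitely many $\sigma$, one large $C$ serves for all of them. □

## 5 Conclusions

We have shown that the $3^n$ estimate that motivates APRP is correct up to a polynomial factor for the primal active set method with the most negative multiplier rule, even on strictly convex quadratic programs. We have also shown that APRP itself, with a constant identification parameter and $\beta\le1$, can generate one third of all possible estimates. Without further assumptions on the problem, its ability to change many bounds at once therefore cannot reduce this worst-case count by more than a factor of three.

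The exponent $23$ has not been optimized. We do not know whether Algorithm 2.1 can visit a constant fraction of all faces, or whether Theorem 3.1 remains true when the box is required to be a cube.
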